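# Planar Integrality on the Stiefel Manifold, Local Hoffman–Wielandt Theorem, and Concavity Threshold for Combinatorics

Claude

*Autonomous unpublished manuscript*

Xu (2007) proposed minimizing a cost over permutation matrices $V$ by putting $v_{ij}=r_{ij}^2$ and following a gradient flow on $RR^T=I$, and stated that a negative definite Hessian makes the flow end at a permutation. This statement fails in general. We ask, for square matrices, which geometry of the data makes it true and how much concavity is needed otherwise. We prove it for all local minima, in every size $n$, when the cost is a function of $X^TVY$ with negative definite Hessian, the rows of $X$ being distinct points of the plane and those of $Y$ distinct points in any dimension. The same commutator identity gives a local Hoffman–Wielandt theorem. For normal matrices $A$ and $B$, every local minimum value of $\|A-UBU^*\|_F$ over unitary $U$ is the distance of some matching of their eigenvalues. If no eigenvalue difference of $A$ is perpendicular to one of $B$, then $UBU^*$ commutes with $A$ at every local minimum. For points in five dimensions, local minima need not be permutations. Finally, for concave costs with partial derivatives in $[0,1]$, the weight of a quadratic penalty that excludes fractional local minima on the orthogonal group is of exact order $n$ in the worst case, although any weight above $1$ already makes every permutation a local minimum.

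## 1 Introduction

Many combinatorial problems ask for the minimum of a cost $E(V)$ over $n\times n$ permutation matrices. One continuous version is

$$
\min_{R\in\mathcal G}J(R),\qquad J(R)=E(V(R)),\qquad V(R)=\big(|r_{ij}|^2\big)_{n\times n},\tag{1.1}
$$

where $\mathcal G$ is the orthogonal group $O(n)$, that is, the square Stiefel manifold. We also allow the unitary group $U(n)$. The matrix $V(R)$ is always doubly stochastic. We call $R$ *integral* if $V(R)$ is a permutation matrix and *fractional* otherwise.

Gradient flows of this kind were used for the assignment problem by Brockett and Wong (1991) and for harder problems by Wong (1995). These authors linked stable equilibria to 2-opt solutions, which are permutations that no transposition improves. Xu (2007, section 3.3) arrived at equation 1.1 from a kurtosis criterion for independent component analysis and stated that the binary constraint is met automatically whenever $E$ has a negative definite Hessian.

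On the polytope of doubly stochastic matrices, every local minimum of such a cost is indeed a vertex. However, that polytope has dimension $(n-1)^2$, while the matrices $V(R)$ with $R\in O(n)$ form a curved subset of dimension at most $n(n-1)/2$. Restriction to a subset can create local minima. Concavity therefore settles the global minima of equation 1.1, but it does not tell us where a flow stops.

Fractional local minima have been excluded in some special cases. For matching distinct points on a line, this follows from the analysis of the double bracket flow by Brockett (1991); Massey, Rios, and Stojanoff (2018) proved related local results for other unitarily invariant norms. In that setting, commutation already follows from first-order information. For the single cost $E(V)=-\sum v_{ij}^2$, the exclusion was conjectured by Zhai, Yang, Liao, Wright, and Ma (2020) and proved by Boumal (2024) and Jin (2026). For matching points in the plane, which amounts to comparing two normal matrices, the theorem of Hoffman and Wielandt (1953) identifies the global minimum. For sums of several traces, Ge, Cheng, Zhang, and Wu (2026) give criteria for a stationary point of permutation type to be a nonglobal local optimum. We know of no earlier result that excludes fractional local minima for planar data.

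In section 2, we show that planar data force certain explicit directions to have zero curvature at every local minimum of a linear cost. This proves Xu's statement for concave costs of planar data (theorem 1). It also determines the local minima of planar matching in the absence of ties (theorem 2) and gives the local Hoffman–Wielandt theorem (corollary 2).

In section 3, we exhibit a fractional local minimum for points in $\mathbb R^5$ (theorem 3). We then subtract the usual penalty $\frac{\mu}{2}\sum v_{ij}^2$ from a normalized concave cost. On the polytope, any $\mu>0$ forces integrality. On $O(n)$, we prove that $\mu>2n$ suffices and that $\mu$ of order $n$ is necessary (theorem 4). Whether the planar results extend to dimensions three and four is left open.

## 2 Planar Integrality Theorem and Extension

**2.1 Second-Order Conditions.** Costs are assumed twice continuously differentiable, and $\|\cdot\|$ denotes the Frobenius norm. Let $\mathfrak g$ be the real skew-symmetric matrices if $\mathcal G=O(n)$ and the skew-Hermitian matrices if $\mathcal G=U(n)$. Its inner product is $\langle\Omega_1,\Omega_2\rangle=-\mathrm{Tr}(\Omega_1\Omega_2)$, and the expression $\langle\Omega_1,[\Omega_2,\Omega_3]\rangle$ is alternating in its three arguments.

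A prime denotes differentiation at $t=0$ along $e^{t\Omega}R$ with $\Omega\in\mathfrak g$. The point $R$ is *stationary* if $J'=0$ for every $\Omega$. It is a *second-order point* of $J$ if, in addition, $J''\ge0$ for every $\Omega$. Every local minimum is a second-order point.

**Lemma 1.**

a. *Let $C=\nabla E(V(R))$ and $J_C(S)=\sum_{i,j}c_{ij}|s_{ij}|^2$. At $R$ we have*

$$
J'=J_C',\qquad J''=J_C''+\nabla^2E[V',V'].\tag{2.1}
$$

b. *If $R$ is integral, with nonzero entries in the positions $(i,\pi(i))$, then $R$ is stationary and*

$$
J''=2\sum_{i<k}|\omega_{ik}|^2\big(c_{i\pi(k)}+c_{k\pi(i)}-c_{i\pi(i)}-c_{k\pi(k)}\big).\tag{2.2}
$$

c. *Every gradient descent trajectory of a real analytic function on $\mathcal G$ converges to a stationary point. For almost every initial point, the limit is a second-order point.*

Statement a is the chain rule. For statement b, the entry of $V$ in position $(i,\pi(k))$ with $k\ne i$ is $t^2|\omega_{ik}|^2+O(t^3)$, and the row sums determine the remaining entries. The convergence in statement c is due to Łojasiewicz (1984). Its second part follows by applying to the time-one map the theorem that the points attracted to unstable fixed points of a diffeomorphism form a null set (Lee et al., 2019).

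**2.2 A Commutator Identity.** Let $X$ have rows $x_1,\dots,x_n\in\mathbb R^2$, and let $Y$ have rows $y_1,\dots,y_n\in\mathbb R^m$. Let $A_a$ and $D_b$ be the diagonal matrices formed from column $a$ of $X$ and column $b$ of $Y$. Put

$$
B_b=RD_bR^*,\qquad F_{ab}=[A_a,B_b]\in\mathfrak g .
$$

The entries of $H=X^TV(R)Y$ and their derivatives are

$$
h_{ab}=\mathrm{Tr}(A_aB_b),\qquad h_{ab}'=\langle\Omega,F_{ab}\rangle.\tag{2.3}
$$

For the rest of this subsection, let $m=2$ and consider

$$
f(R)=\sum_{i,j}|r_{ij}|^2\,x_i\cdot y_j=h_{11}+h_{22}.\tag{2.4}
$$

By equation 2.3, $R$ is stationary exactly when $F_{11}+F_{22}=0$. A second differentiation gives

$$
f''=\langle\Omega,\mathcal L\Omega\rangle,\qquad \mathcal L\Omega=\sum_{a=1}^2[A_a,[\Omega,B_a]].\tag{2.5}
$$

At a stationary point $\mathcal L$ is self-adjoint, because

$$
\langle\Omega_1,\mathcal L\Omega_2\rangle-\langle\Omega_2,\mathcal L\Omega_1\rangle=\langle[\Omega_1,\Omega_2],F_{11}+F_{22}\rangle=0 .
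$$

Stationarity does not force the individual $F_{ab}$ to vanish, so we use them as test directions. The idea is analogous to testing the stability of a Yang–Mills field on variations built from its own curvature (Bourguignon & Lawson, 1981).

**Lemma 2.** *Let $R$ be a second-order point of $-f$.*

a. *The four matrices $F_{ab}$ commute with one another and satisfy $\mathcal LF_{ab}=0$.*

b. *$f(e^{tF_{12}}R)=f(R)$ for every real $t$.*

**Proof.**

a. Since $[A_1,A_2]=[B_1,B_2]=0$, the Jacobi identity gives

$$
[F_{bc},B_a]=[F_{ba},B_c],\qquad [A_a,F_{bc}]=[A_b,F_{ac}].\tag{2.6}
$$

Hence

$$
\mathcal LF_{bc}=\sum_a[A_a,[F_{ba},B_c]]=\Big[\Big[A_b,\sum_aF_{aa}\Big],B_c\Big]+\sum_a[F_{ba},F_{ac}].
$$

The first term on the right vanishes by stationarity. Substituting $F_{22}=-F_{11}$ in the second term, we get

$$
\mathcal LF_{12}=2[F_{11},F_{12}],\qquad \mathcal LF_{21}=2[F_{21},F_{11}],\qquad \mathcal LF_{11}=[F_{12},F_{21}].\tag{2.7}
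$$

By the alternating property, $\langle F_{12},\mathcal LF_{12}\rangle=\langle F_{21},\mathcal LF_{21}\rangle=0$. The operator $\mathcal L$ is negative semidefinite, so a vector on which its quadratic form vanishes lies in its kernel. Thus $\mathcal LF_{12}=\mathcal LF_{21}=0$, and $F_{11}$ commutes with both $F_{12}$ and $F_{21}$. It follows that

$$
\langle F_{11},\mathcal LF_{11}\rangle=\langle[F_{11},F_{12}],F_{21}\rangle=0 .
$$

Therefore $\mathcal LF_{11}=[F_{12},F_{21}]=0$ as well.

b. Define the operators $\mathcal S=[F_{12},\cdot\,]$ and $\mathcal T=[F_{11},\cdot\,]$. They commute by part a, and both are skew with respect to the trace pairing. Equation 2.6 gives $\mathcal SB_1=\mathcal TB_2$ and $\mathcal SA_2=-\mathcal TA_1$. For $k\ge1$, the $k$th derivative of $f(e^{tF_{12}}R)$ at zero is

$$
\begin{aligned}
\mathrm{Tr}(A_1\mathcal S^kB_1)+\mathrm{Tr}(A_2\mathcal S^kB_2)
&=\mathrm{Tr}(A_1\mathcal S^{k-1}\mathcal TB_2)+\mathrm{Tr}\big((\mathcal TA_1)\,\mathcal S^{k-1}B_2\big)\\
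&=\mathrm{Tr}\big(A_1(\mathcal S^{k-1}\mathcal T-\mathcal T\mathcal S^{k-1})B_2\big)=0 .
\end{aligned}
$$

The function is analytic in $t$, so it is constant. ∎

**2.3 Concave Costs of Planar Data.** The proof of the next theorem has two steps. Lemma 2 supplies directions in which the linearized cost has zero curvature. Concavity then gives the actual cost negative curvature along them, unless they vanish.

**Theorem 1.** *Let $x_1,\dots,x_n\in\mathbb R^2$ be distinct, let $y_1,\dots,y_n\in\mathbb R^m$ be distinct, and let $g:\mathbb R^{2\times m}\to\mathbb R$ have a negative definite Hessian. For $E(V)=g(X^TVY)$, every second-order point of $J$ on $O(n)$ or $U(n)$ is integral. In particular, every local minimum is integral.*

**Proof.** Let $R$ be a second-order point, and put $M=-\nabla g(H)$. Let $f$ be given by equation 2.4 for the planar points $x_i$ and $\tilde y_j=My_j$. The corresponding matrices are $\tilde B_c=\sum_bM_{cb}B_b$ for $c=1,2$. The linearized cost $J_C$ is $-f$, so equation 2.1 gives $f'=0$ and

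$$
0\le J''=-f''+\nabla^2g[H',H'] .
$$

Thus $R$ is a second-order point of $-f$. Moreover, $f''=0$ forces $H'=0$. By equation 2.3, this means that

$$
f''=0\ \text{ along }\Omega\quad\Longrightarrow\quad\langle\Omega,F_{ab}\rangle=0\ \text{ for all }a,b.\tag{2.8}
$$

By lemma 2a, $f''=0$ along $[A_a,\tilde B_c]=\sum_bM_{cb}F_{ab}$. Equation 2.8 makes this matrix orthogonal to itself, so $[A_a,\tilde B_c]=0$.

Now both $A_a$ and $B_b$ commute with $\tilde B_1$ and $\tilde B_2$, and hence so does $F_{ab}$. Therefore $f$ is constant along $e^{tF_{ab}}R$. A second use of equation 2.8 gives $F_{ab}=0$ for all $a,b$.

The matrices $A_a$ and $B_b$ thus have a common eigenbasis. Since the points are distinct, the joint eigenspaces of the $A_a$ are the coordinate axes, and those of the $B_b$ are the lines through the columns of $R$. The two sets of lines coincide, so $R$ is integral. ∎

**Corollary 1.** *In each of the following problems, every local minimum is integral, and the gradient flow converges to an integral matrix from almost every initial point.*

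a. *The traveling salesman problem for distinct cities $x_i\in\mathbb R^2$ with squared distances, written as*

$$
E(V)=\mathrm{Tr}\big[X^TV(L-\lambda I)V^TX\big],
$$

*where $L$ is the Laplacian of the $n$-cycle and $\lambda>4$.*

b. *Joint diagonalization of two commuting symmetric or Hermitian matrices $A_1,A_2$ with one-dimensional joint eigenspaces, written in their eigenbasis, where $J$ is the sum of the squared moduli of the off-diagonal entries of $R^*A_1R$ and $R^*A_2R$.*

**Proof.** Apply theorem 1 with $Y=I$, and then lemma 1c. In part a, the eigenvalues of $L$ are at most $4$, and on permutations $E$ differs from the tour cost by a constant. In part b, $E(V)$ is a constant minus $\|X^TV\|^2$. ∎

**2.4 Linear Costs and Normal Matrices.** We next remove the concavity. For points $x_i,y_j\in\mathbb R^2$, consider

$$
J(R)=\sum_{i,j}|r_{ij}|^2\,\|x_i-y_j\|^2=\text{constant}-2f(R).\tag{2.9}
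$$

Up to a constant, this covers every linear cost whose coefficient matrix has rank at most two. Some condition is needed for integrality, since $J$ is constant when the two point sets lie on perpendicular lines. We say that the data have *no ties* if

$$
(x_i-x_k)\cdot(y_j-y_l)\ne0\qquad\text{whenever } i\ne k \text{ and } j\ne l.\tag{2.10}
$$

**Theorem 2.** *Let $J$ be given by equation 2.9 on $O(n)$ or $U(n)$.*

a. *For arbitrary planar data, every local minimum is joined to an integral matrix by a continuous path of stationary points on which $J$ is constant.*

b. *If there are no ties, the local minima are exactly the integral matrices whose permutations are 2-opt solutions.*

c. *Suppose that the $x_i$ are distinct and the $y_j$ are distinct, and rotate all the $y_j$ through an angle $\theta$. For all but finitely many $\theta\in[0,2\pi)$, every second-order point is integral.*

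**Proof.**

a. Choose orthonormal coordinates in the plane so that different points $x_i$ have different first coordinates and different points $y_j$ have different second coordinates. Then $A_2$ is a polynomial in $A_1$, and $D_1$ is a polynomial in $D_2$.

Let $R_0$ be a local minimum of $J$, and let $\mathcal K$ be the compact set where $f=f(R_0)$. There is an open neighborhood $\mathcal N$ of $R_0$ on which $f\le f(R_0)$. Every point of $\mathcal K\cap\mathcal N$ is then a local maximum of $f$. Consider the gradient flow of $h_{12}$,

$$
\dot R=F_{12}(R)\,R,\qquad R(0)=R_0 .\tag{2.11}
$$

Let $\delta(t)$ be the distance from $R(t)$ to $\mathcal K$. For small $t\ge0$, a nearest point $S\in\mathcal K$ lies in $\mathcal N$. Lemma 2b gives $e^{sF_{12}(S)}S\in\mathcal K$ for all $s$. If $\ell$ is a Lipschitz constant for the right side of equation 2.11, comparison with this curve yields

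$$
\delta(t+s)\le(1+\ell s)\,\delta(t)+o(s)\qquad(s\downarrow0).
$$

Since $\delta(0)=0$, Gronwall's inequality gives $\delta(t)=0$ for small $t\ge0$. For these $t$, the point $R(t)$ is a local maximum of $f$, so $F_{11}+F_{22}$ vanishes there. The solution is analytic in $t$, and hence $R(t)$ is stationary for $f$ for all $t$.

By lemma 1c applied to $-h_{12}$, the solution converges to a point $R_\infty$ with $[A_1,B_2]=0$. We can then diagonalize $B_2$ within each eigenspace of $A_1$. This writes $R_\infty=Q_1\Pi Q_2$, where $\Pi$ is a permutation matrix, $Q_1\in\mathcal G$ commutes with $A_1$, and $Q_2\in\mathcal G$ commutes with $D_2$.

The two centralizers are products of orthogonal or unitary groups. After moving signs into $\Pi$, we can join $Q_1$ and $Q_2$ to $I$ within them. Left multiplication by the first centralizer and right multiplication by the second preserve $f$, so they preserve stationarity. This completes the path from $R_0$ to an integral matrix.

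b. By equation 2.10, every coefficient in equation 2.2 is nonzero. Thus each integral matrix is a nondegenerate, and hence isolated, stationary point modulo left multiplication by diagonal elements of $\mathcal G$. The integral matrices therefore form an open and closed subset of the stationary set. By part a, every local minimum is integral. By equation 2.2, an integral matrix is a local minimum exactly when all the coefficients are positive, which is the 2-opt condition.

c. The triples $(\cos\theta,\sin\theta,R)$ for which $R$ is a fractional second-order point form a semialgebraic set. Suppose that infinitely many angles occur. Semialgebraic choice and the piecewise smoothness of semialgebraic functions (van den Dries, 1998) then give a $C^1$ curve $R(\theta)$ of such points over an interval. After rotating the data, we may assume that $0$ is interior to this interval. Stationarity reads

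$$
\cos\theta\,(F_{11}+F_{22})+\sin\theta\,K=0,\qquad K=F_{21}-F_{12}.
$$

Differentiating at $\theta=0$, with $dR/d\theta=\Omega R$, gives $\mathcal L\Omega+K=0$. By lemma 2a,

$$
\|K\|^2=-\langle\mathcal LK,\Omega\rangle=0 .
$$

Therefore $[A_1-\mathrm iA_2,\,B_1+\mathrm iB_2]=F_{11}+F_{22}-\mathrm iK=0$. The first matrix in this commutator is diagonal with distinct entries, so the second is diagonal too. Its eigenvalues are simple, and its eigenvectors are the columns of $R(0)$. Hence $R(0)$ is integral, a contradiction. ∎

**Corollary 2 (local Hoffman–Wielandt theorem).** *Let $A$ and $B$ be normal matrices with eigenvalues $\alpha_i$ and $\beta_j$, and let $U$ be a local minimum of $\|A-UBU^*\|$ on $U(n)$. Then*

$$
\|A-UBU^*\|^2=\sum_i|\alpha_i-\beta_{\pi(i)}|^2
$$

*for some permutation $\pi$. If $\mathrm{Re}\,(\alpha_i-\alpha_k)\overline{(\beta_j-\beta_l)}\ne0$ whenever $i\ne k$ and $j\ne l$, then $UBU^*$ commutes with $A$. The same statements hold for local maxima.*

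**Proof.** We may take $A$ and $B$ diagonal. Then $\|AU-UB\|^2=\sum|u_{ij}|^2|\alpha_i-\beta_j|^2$, and theorem 2 applies. For maxima, replace $B$ by $-B$. ∎

## 3 Fractional Local Minima, Weighing Matrices, and Concavity Threshold

We construct fractional local minima by choosing an orthogonal matrix that cannot be deformed without filling some of its zeros, and charging for those zeros.

**3.1 Seven Points in Five Dimensions.** Index rows and columns by $\mathbb Z_7$, and let $W$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. Any two rows share exactly two nonzero positions, as do any two columns, and $WW^T=I$. The weighing matrix $2W$ is classical. Its bipartite graph appears in McKee and Smyth (2007) and in Barrett et al. (2023).

**Lemma 3.** *If $R\in U(7)$ has the same nonzero positions as $W$, then $V(R)=V(W)$.*

**Proof.** Suppose that rows $i,k$ share columns $j,l$. Orthogonality of these rows gives $v_{ij}v_{kj}=v_{il}v_{kl}$. Orthogonality of these columns gives $v_{ij}v_{il}=v_{kj}v_{kl}$. Hence $v_{ij}=v_{kl}$ and $v_{il}=v_{kj}$.

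For $d\in\{1,2,4\}$, apply this to rows $i,i+d$ and columns $i+d,i+2d$:

$$
v_{i,i+d}=v_{i+d,i+2d},\qquad v_{i,i+2d}=v_{i+d,i+d}.
$$

The first equality shows that $v_{i,i+d}$ does not depend on $i$. The second then shows that all nonzero entries of $V(R)$ are equal. ∎

**Theorem 3.** *For a nonempty open set of configurations $x_1,\dots,x_7,y_1,\dots,y_7\in\mathbb R^5$, the cost $\sum v_{ij}\|x_i-y_j\|^2$ has a fractional local minimum on $O(7)$ and on $U(7)$. This remains true after subtracting $\varepsilon\|X^TVY\|^2$ or $\varepsilon\|V\|^2$ for sufficiently small $\varepsilon>0$.*

**Proof.** Let $N$ be the indicator matrix of the zeros of $W$, and let $\mathbf 1$ be the vector of ones. Then $N\mathbf 1=N^T\mathbf 1=3\cdot\mathbf 1$ and $NN^T=2I+\mathbf 1\mathbf 1^T$, so $N^{-1}=\frac12N^T-\frac16\mathbf 1\mathbf 1^T$. Put

$$
p=\mathbf 1+5e_0,\qquad q=\mathbf 1+8e_0,\qquad C=\mathrm{diag}(p)^{-1}N\,\mathrm{diag}(q)^{-1}.
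$$

The nonzero vector $z=C^{-1}\mathbf 1$ satisfies

$$
\mathbf 1^Tz=q^TN^{-1}p=\tfrac73+\tfrac53+\tfrac83-\tfrac{40}6=0 .
$$

With $P=I-\frac17\mathbf 1\mathbf 1^T$, the matrix $PCP$ therefore annihilates both $\mathbf 1$ and $z$. So $PCP=-2XY^T$ for some $X,Y\in\mathbb R^{7\times5}$. On doubly stochastic matrices, the squared distance cost of these points differs from $\sum c_{ij}v_{ij}$ by a constant.

We have $J_C\ge0$ and $J_C(W)=0$. Let $\rho(R)$ be the largest absolute entry of $V(R)-V(W)$. If $\rho(R)\le\frac18$ and $J_C(R)=0$, then $R$ has the same nonzero positions as $W$, and lemma 3 gives $\rho(R)=0$. Thus $J_C$ has a positive lower bound on the compact set $\{\rho=\frac18\}$.

Consequently, every continuous function that is uniformly close enough to $J_C$, up to a constant, attains its minimum over $\{\rho\le\frac18\}$ in the open set $\{\rho<\frac18\}$. This gives a fractional local minimum for all the perturbations in the statement. ∎

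The open set contains data with no ties, so theorems 1 and 2b both fail in five dimensions. The perturbation by $-\varepsilon\|V\|^2$ shows that a negative definite Hessian alone does not guarantee integrality.

**3.2 Uniformly Rigid Weighing Matrices.** To resist a strong penalty, a matrix must have small entries and a rigidity that does not weaken as $n$ grows. We use weighing matrices built from affine geometries, a construction that goes back to Berman (1978).

For $m\ge2$, let $\mathcal X_m$ contain one representative of each pair $\pm x$ of nonzero vectors in $\mathbb F_5^m$. Define $\chi(1)=1$, $\chi(-1)=-1$, and $\chi=0$ elsewhere on $\mathbb F_5$. Put

$$
W_m=w^{-1/2}\big(\chi(x\cdot y)\big)_{x,y\in\mathcal X_m},\qquad w=5^{m-1}.\tag{3.1}
$$

This matrix has order $n_m=(5^m-1)/2$, and each row has $w$ nonzero entries. Rows $x$ and $\pm2x$ have disjoint supports. Rows with linearly independent indices are orthogonal because $\chi$ has mean zero. Hence $W_m\in O(n_m)$. A different choice of representatives only changes the signs of rows and columns.

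**Lemma 4.** *There is an absolute constant $\gamma\in(0,1]$ such that, for every $m\ge2$ and every real skew-symmetric $\Omega$,*

$$
\sum_{x,y:\ \chi(x\cdot y)=0}(\Omega W_m)_{xy}^2\ \ge\ \gamma\|\Omega\|^2.\tag{3.2}
$$

**Proof.** We first treat $m=2$. By compactness, it suffices to show that $Z=\Omega W_2$ is zero if it vanishes outside the support of $W_2$. On the support, write $Z_{xy}=\xi_{xy}(W_2)_{xy}$.

Two rows with independent indices $x,z$ share exactly two columns $y,y'$, and these columns share exactly those two rows. The relations $ZW_2^T+W_2Z^T=0$ and $Z^TW_2+W_2^TZ=0$ give

$$
\xi_{xy}+\xi_{zy}=\xi_{xy'}+\xi_{zy'},\qquad \xi_{xy}+\xi_{xy'}=\xi_{zy}+\xi_{zy'} .
$$

Adding them, we obtain $\xi_{xy}=\xi_{zy'}$.

After a linear change of the column indices, we may replace $x\cdot y$ by $\det(x,y)$. The 60 positions of the support then correspond to the matrices $(x,y)$ of determinant one, up to sign. These form the simple group $PSL_2(\mathbb F_5)$. For $a\ne0$, put

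$$
g_a=\begin{pmatrix}1&-2/a\\ a&-1\end{pmatrix},\qquad (z,y')=(x,y)\,g_a .
$$

Then $\det(z,y)=\det(z,y')=1$ and $\det(x,y')=-1$, and both pairs $x,z$ and $y,y'$ are independent. Thus $\xi$ is invariant under right multiplication by every $g_a$.

The nonscalar matrices $g_1$, $g_1g_{-1}$, and $g_1g_2$ have traces $0$, $1$, and $2$, so their orders in $PSL_2(\mathbb F_5)$ are $2$, $3$, and $5$. The subgroup they generate has index at most two, and simplicity makes it the whole group. Hence $\xi$ is constant. Since $ZW_2^T$ has zero diagonal, this constant is zero. This proves equation 3.2 for $m=2$ and defines $\gamma$.

For general $m$, the sum of the squares of the entries of $\Omega W_m$ on the support of $W_m$ is

$$
T_m(\Omega)=\sum_x\ \sum_{z,z'\ne x}\omega_{xz}\,\omega_{xz'}\,\kappa(x,z,z'),
$$

where

$$
\kappa(x,z,z')=\tfrac52\,\mathbb E_y\big[\chi(x\cdot y)^2\chi(z\cdot y)\chi(z'\cdot y)\big]
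$$

and $y$ is uniform on $\mathbb F_5^m$. If $z$ or $z'$ equals $\pm2x$, the integrand vanishes. If $x,z,z'$ are linearly independent, the expectation vanishes. So a term survives only when $x,z$ and $x,z'$ span the same plane $\mathcal P$.

In that case, $y$ restricts to a uniformly distributed linear functional on $\mathcal P$. Hence $\kappa$ has the same value as for $m=2$ under an identification of $\mathcal P$ with $\mathbb F_5^2$. Let $\Omega_{\mathcal P}$ be the skew-symmetric matrix on $\mathcal X_m\cap\mathcal P$ that keeps $\omega_{xz}$ when $x,z$ span $\mathcal P$ and is zero otherwise. Each entry of $\Omega$ occurs in at most one $\Omega_{\mathcal P}$, and therefore

$$
T_m(\Omega)=\sum_{\mathcal P}T_2(\Omega_{\mathcal P})\le(1-\gamma)\sum_{\mathcal P}\|\Omega_{\mathcal P}\|^2\le(1-\gamma)\|\Omega\|^2 .
$$

Since $\|\Omega W_m\|=\|\Omega\|$, equation 3.2 follows. ∎

**3.3 How Much Concavity Is Needed.** Call a concave cost $E$ *normalized* if $0\le\partial E/\partial v_{ij}\le1$ on the doubly stochastic matrices. Any concave cost of class $C^2$ can be normalized by scaling it and adding a multiple of $\sum v_{ij}$. Consider

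$$
J_\mu(R)=E_\mu(V(R)),\qquad E_\mu(V)=E(V)-\frac\mu2\|V\|^2,\qquad R\in O(n).\tag{3.3}
$$

The penalty takes the same value on all permutations, so the combinatorial problem is unchanged.

**Theorem 4.**

a. *If $E$ is a normalized concave cost and $\mu>2n$, every second-order point of $J_\mu$ is integral.*

b. *There is an absolute constant $c>0$ with the following property. For every $n\ge12$, there are a linear cost with coefficients in $\{0,1\}$ and a fractional $R\in O(n)$ that is a strict local minimum of $J_\mu$ for all $0\le\mu\le cn$.*

c. *If $E$ is a normalized concave cost and $\mu>1$, every integral matrix is a strict local minimum of $J_\mu$.*

**Proof.** With $C=\nabla E_\mu(V(R))$ and $Z=\Omega R$, equation 2.1 becomes

$$
\tfrac12J_\mu''=\sum_{k,l}c_{kl}\big(z_{kl}^2+r_{kl}(\Omega^2R)_{kl}\big)+\tfrac12\nabla^2E[V',V']-2\mu\sum_{k,l}v_{kl}z_{kl}^2.\tag{3.4}
$$

a. We use the rank-two direction at a largest entry that Jin (2026) uses for the case $E=0$. Let $R$ be stationary and fractional, and let $v=v_{ij}$ be the largest entry of $V(R)$ that is less than one. Then $v\ge1/n$, and no entry in row $i$ or column $j$ exceeds $v$.

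Put $r=Re_j$, $s=R^Te_i$, and $\Omega=e_ir^T-re_i^T$. Then

$$
Z=e_ie_j^T-rs^T,\qquad \Omega^2R=2r_{ij}e_ie_j^T-r_{ij}Z-e_is^T-re_j^T .
$$

Stationarity gives $\sum c_{kl}r_{kl}z_{kl}=0$. The first sum in equation 3.4 therefore equals

$$
c_{ij}+\sum_{k,l}c_{kl}v_{kj}v_{il}-\sum_lc_{il}v_{il}-\sum_kc_{kj}v_{kj}
=\sum_{k\ne i,\ l\ne j}v_{kj}v_{il}\,(c_{ij}+c_{kl}-c_{il}-c_{kj}).
$$

The weights on the right add up to $(1-v)^2$. Each bracket is at most

$$
2+\mu(v_{il}+v_{kj}-v-v_{kl})\le2+\mu v .
$$

The middle term of equation 3.4 is nonpositive. Since $z_{ij}=1-v$, the last term is at most $-2\mu v(1-v)^2$. Hence

$$
\tfrac12J_\mu''\le(1-v)^2(2-\mu v)<0 ,
$$

and $R$ is not a second-order point.

b. Choose the largest $m$ with $n_m\le n$. Then $m\ge2$ and $n<n_{m+1}<25w/2$. Let $R=W_m\oplus I_{n-n_m}$, and let $E(V)$ be the sum of $v_{kl}$ over the zero positions of $R$.

The matrix $(c_{kl}r_{kl})$ equals $-\mu\Lambda R$, where $\Lambda=w^{-1}I_{n_m}\oplus I_{n-n_m}$. Since $\Lambda$ is symmetric, $R$ is stationary for every $\mu$. Equation 3.4 gives

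$$
\tfrac12J_\mu''=\sum_{r_{kl}=0}z_{kl}^2-3\mu\sum_{k,l}v_{kl}z_{kl}^2+\mu\,\mathrm{Tr}(\Omega^T\Lambda\Omega).
$$

On the diagonal of the identity block, $Z$ vanishes because $\Omega$ does. Every other position outside the first block is a zero of $R$. Thus, by lemma 4, the first sum is at least $\gamma\|\Omega\|^2$, while $\sum v_{kl}z_{kl}^2\le\|\Omega\|^2/w$. The last term is nonnegative, so

$$
\tfrac12J_\mu''\ge(\gamma-3\mu/w)\,\|\Omega\|^2 .
$$

With $c=\gamma/40$, the condition $\mu\le cn$ implies $3\mu/w<\gamma$, and the Hessian is positive definite.

c. At an integral matrix, every coefficient in equation 2.2 is at least $2\mu-2>0$. ∎

The fractional minimum in part b stays at the same matrix while $\mu$ increases from $0$ to $cn$. Increasing the penalty slowly therefore does not release a flow that has reached it. Parts b and c together show that, for large $n$, any fixed weight that guarantees integrality for all normalized costs also makes every permutation locally optimal, including the worst one.

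## 4 Conclusion

Whether a Stiefel flow stops at a permutation depends on the dimension of the data. For distinct planar points and a cost with negative definite Hessian in $X^TVY$, every second-order point is integral, however weak the concavity and however large the problem. For planar matching without ties, no concavity is needed, and the local minima are exactly the 2-opt solutions. This gives the Hoffman–Wielandt theorem a local form. For unrestricted normalized concave costs on $O(n)$, the quadratic penalty needed for integrality has weight of exact order $n$.

Several questions remain. First, the results leave open the dimensions three and four. The general formula for $\mathcal LF_{bc}$ holds there, but it no longer makes $F_{12}$ a direction of zero curvature. Second, the best constants in theorem 4 are unknown. Third, we have treated only square matrices, and the rectangular problem, in which some points remain unmatched, needs a separate study.

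## References

Barrett, W., Fallat, S., Furst, V., Nasserasr, S., Rooney, B., & Tait, M. (2023). *Regular graphs of degree at most four that allow two distinct eigenvalues*. arXiv:2305.10562.

Berman, G. (1978). Families of generalized weighing matrices. *Canadian Journal of Mathematics, 30*, 1016–1028.

Boumal, N. (2024). Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom: The OPTIM@EPFL blog*.

Bourguignon, J.-P., & Lawson, H. B. (1981). Stability and isolation phenomena for Yang–Mills fields. *Communications in Mathematical Physics, 79*, 189–230.

Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and Its Applications, 146*, 79–91.

Brockett, R. W., & Wong, W. S. (1991). A gradient flow for the assignment problem. In G. Conte, A. M. Perdon, & B. Wyman (Eds.), *New trends in systems theory* (pp. 170–177). Boston: Birkhäuser.

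Ge, X., Cheng, S., Zhang, G., & Wu, R.-B. (2026). *Optimization landscapes of variational quantum algorithms*. arXiv:2603.05190.

Hoffman, A. J., & Wielandt, H. W. (1953). The variation of the spectrum of a normal matrix. *Duke Mathematical Journal, 20*, 37–39.

Jin, D. (2026). *Local maxima of the entrywise $\ell_4$ norm on the orthogonal group*. arXiv:2607.12431.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., & Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming, 176*, 311–337.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983* (pp. 115–117). Bologna: Università di Bologna.

Massey, P., Rios, N. B., & Stojanoff, D. (2018). *Local Lidskii's theorems for unitarily invariant norms*. arXiv:1806.11436.

McKee, J., & Smyth, C. (2007). Integer symmetric matrices having all their eigenvalues in the interval $[-2,2]$. *Journal of Algebra, 317*, 260–290.

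van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge: Cambridge University Press.

Wong, W. S. (1995). Matrix representation and gradient flows for NP-hard problems. *Journal of Optimization Theory and Applications, 87*, 197–220.

Xu, L. (2007). One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics. *Neural Computation, 19*, 546–569.

Zhai, Y., Yang, Z., Liao, Z., Wright, J., & Ma, Y. (2020). Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *Journal of Machine Learning Research, 21*(165), 1–68.
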